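# A Finite Population Correction for Balanced $k$-Nearest Neighbor Imputation and Other Random Hot-Decks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting donors without replacement multiplies the imputation variance of simple random imputation by a finite population correction, whatever the variable. For nearest neighbor imputation, the same device can multiply the variance by the number of nonrespondents. We ask which reduction is possible for all variables at once when the imputation probabilities are prescribed. Suppose that the design weights are equal, that each donor is shared by many nonrespondents, and that no group of donors is nearly isolated. The best factor is then, up to an explicit remainder, the largest correction of a single donor. It is attained by a selection that is also balanced on auxiliary variables of small leverage. Under a regular sampling model, this covers balanced $k$-nearest neighbor imputation when $\log^4n\ll k\ll n$. Moreover, for arbitrary probabilities and equal weights, the best factor is at most $9/\lambda$, where $\lambda$ is the smallest variance of a nonconstant binary variable's imputed total under independent selection. The order $1/\lambda$ is optimal, and a version with a logarithmic loss holds for unequal weights.

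## 1 Introduction

A random hot-deck fills each missing value with the value of a randomly selected respondent. The completed file contains only observed values, but its totals carry an imputation variance. Several remedies exist. Kim and Fuller (2004) give each nonrespondent several donors with fractional weights. Chauvet, Deville and Haziza (2011) use balanced sampling, which nearly removes the variance of specified totals. Kalton and Kish (1984) select donors without replacement. This last remedy is remarkable because it needs one donor per nonrespondent and benefits every variable that the donors supply. Its justification, however, requires the nonrespondents of an imputation class to share a single pool of donors.

Hasler and Tillé (2015) describe an arbitrary random hot-deck in two stages: a matrix of imputation probabilities is fixed, and donors are then selected with these probabilities. In random $k$-nearest neighbor imputation ($k$NNI) and in their balanced version (b$k$NNI), the pools are distinct and overlap. They place no restriction on the number of times a donor is used, although their simulations confirm the gain of Kalton and Kish for simple random imputation. Their formalism suggests a question that does not appear to have been asked. *For given imputation probabilities, by what factor can the selection of donors reduce the imputation variance of every variable simultaneously, and is this reduction compatible with balance?*

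Earlier results do not answer it. Uniform comparisons of sampling with and without replacement, such as that of Gabler (1984), concern a single pool. Gandhi et al. (2006) show how to select without replacement for any feasible probabilities, and Saha and Srinivasan (2010) establish negative correlation properties of that procedure. Example 2 below shows that every such selection can be far worse than independent selection. Bansal (2019) combines rounding constraints with concentration bounds, but these exceed the bounds for independent selection by a constant factor. When each nonrespondent has two equally likely donors, the Gram–Schmidt walk design of Harshaw et al. (2024) can be used to bound the factor by the largest effective resistance of an edge in the graph of donor pairs. That bound can be close to one when the best factor is close to zero.

Two answers are given here. The first concerns equal design weights and widely shared donors, with no nearly isolated group. If respondent $i$ is used $\mu_i\le1$ times on average, the best factor is $1-\min_i\mu_i$ up to a small remainder, and a similar formula covers larger $\mu_i$. Balancing on variables of small leverage does not alter this factor. The second answer requires no assumption on the probabilities and is informative when donors are used many times. For equal weights, if every nonconstant binary variable has imputation variance at least $\lambda$ under independent selection, then all imputation variances can be divided by $\lambda/9$, whatever the sample size. Its proof rests on the weak circular flow theorem of graph theory.

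Section 2 sets the notation. Section 3 gives a lower bound and two examples. The method is described in Section 4 and its properties are stated in Section 5. Section 6 concludes, and the Appendix contains the proofs.

## 2 Notation and concepts of imputation variance

The respondents $S_r$ and the nonrespondents $S_m$ are fixed, with sizes $n_r\ge2$ and $n_m\ge1$, and $n=n_r+n_m$. Nonrespondent $j$ has design weight $d_j>0$. When these weights are equal, they are set to 1. Each unit has a vector $\mathbf x_i$ of $q\ge0$ nonconstant auxiliary variables. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

A *probability matrix* is a nonnegative matrix indexed by $S_r\times S_m$ whose columns sum to 1. An *imputation matrix* $\phi$ is a probability matrix with entries 0 or 1, where $\phi_{ij}=1$ means that $i$ is the donor of $j$. A probability matrix $\psi$ is given. A *design* is a distribution of $\phi$ with $\mathrm E_I(\phi)=\psi$. Respondent $i$ is used on average
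$$\mu_i=\sum_j\psi_{ij}$$
times. We assume $\mu_i>0$, since other respondents play no role.

For any matrix $P$ and any variable $y\in\mathbb R^{S_r}$, let $T_P(y)=\sum_{i,j}d_jP_{ij}y_i$. The imputed total is
$$\widehat Y_I=\sum_{i\in S_r}d_iy_i+T_\phi(y).$$
Here $y$ may be any function of the donor's record, such as the indicator that an item lies below a threshold. All designs give the same $\mathrm E_I(\widehat Y_I)$, so they differ only in imputation variance. If donors are selected independently, this variance is
$$V(y)=\sum_jd_j^2\sum_i\psi_{ij}(y_i-\bar y_j)^2,\qquad \bar y_j=\sum_i\psi_{ij}y_i .$$
The same quantity for another probability matrix $P$ is written $V_P(y)$. For $A\subset S_r$, let $\psi_j(A)=\sum_{i\in A}\psi_{ij}$, and let $s(A)=\sum_{i\in A}s_i$ for any vector $s$. The indicator of $A$ has variance
$$V(A)=\sum_jd_j^2\psi_j(A)\{1-\psi_j(A)\}.$$

The *finite population correction* $\rho(\psi)$ is the smallest $\rho\ge0$ for which a single design satisfies
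$$\mathrm{Var}_I(\widehat Y_I)\le\rho\,V(y)\quad\text{for every }y\in\mathbb R^{S_r}.$$

Exact balance is usually prevented by rounding. We call a design *balanced* if $\widehat{\mathbf X}_I-\mathrm E_I(\widehat{\mathbf X}_I)$ is always a sum of at most $2q$ terms $d_j(\mathbf x_j^*-\mathbf x_j')$. Here $\mathbf x_j^*$ is the imputed vector and $\mathbf x_j'$ lies in the convex hull of $\{\mathbf x_i:\psi_{ij}>0\}$.

The matrix $\psi^{[k]}$ of $k$NNI has entries $1/k$ on the set $\mathrm{knn}(j)$ of the $k$ respondents nearest to $j$. The matrix $\psi^{[bk]}$ of b$k$NNI is the one sought by Algorithm 1 of Hasler and Tillé (2015). Its $j$th column is proportional to $\exp(\gamma^\top\mathbf x_i)$ on $\mathrm{knn}(j)$, where $\gamma$ is such that $\sum_jd_j\bar{\mathbf x}_j=\sum_jd_j\mathbf x_j$.

## 3 Selection of donors without replacement

The weights are equal in this section. Let $v(t)=(t-\lfloor t\rfloor)(\lceil t\rceil-t)$, which is the smallest variance of an integer random variable with mean $t$. Define
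$$\rho_0=\max_i\frac{v(\mu_i)}{\mu_i}.$$
If all $\mu_i\le1$, then $\rho_0=1-\min_i\mu_i$.

**Property 1.** *With equal weights, $\rho(\psi)\ge v\{\mu(A)\}/V(A)$ whenever $V(A)>0$. In particular, $\rho(\psi)\ge\rho_0$.*

Indeed, the number of donations made by $A$ is an integer with mean $\mu(A)$. Moreover, $v(\mu_i)\le V(\{i\})\le\mu_i$.

### Example 1: simple random imputation

Let $\psi_{ij}=1/n_r$, so that every $\mu_i$ equals $\mu=n_m/n_r$. Use every respondent $\lfloor\mu\rfloor$ times, draw the remaining donors by simple random sampling without replacement, and allocate the donors at random. The variance is $\rho_0V(y)\,n_r/(n_r-1)$ for every $y$. This is the correction of Kalton and Kish, and Property 1 with $A=\{i\}$ shows that it is optimal.

### Example 2: two nearest neighbors on a line

Place respondents at $0,1,\dots,m$ and nonrespondents at the $m$ midpoints, and let $k=2$. Then $\psi^{[bk]}=\psi^{[k]}$. Each interior respondent has $\mu_i=1$, so a design without replacement must use it exactly once. Either all nonrespondents take their left neighbor, or all take their right neighbor. For $y_i=i$, the variance is $m^2/4$, whereas $V(y)=m/4$. Selection without replacement thus multiplies the variance by $n_m$.

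## 4 Partial redraw method

### 4.1 Aim of the method

In Example 2, the restriction on reuse propagates along chains of nonrespondents. This is costly for variables that vary slowly from one pool to the next, because their variance $V(y)$ is small. The proposed method first selects provisional donors with tightly controlled reuse. Each nonrespondent then has a small probability of drawing again. The probabilities of the second draw are adjusted to cancel the large-scale error of the provisional selection.

### 4.2 Corrections and flows

A matrix $g$ is a *$\tau$-correction* if its columns sum to 0 and $|g_{ij}|\le\tau\psi_{ij}$. Corrections are obtained from flows in the graph on $S_r$ with capacities
$$c_{il}=\sum_jd_j\psi_{ij}\psi_{lj}.$$
The capacity leaving $A$ is $c(A)=\sum_jd_j\psi_j(A)\{1-\psi_j(A)\}$, which equals $V(A)$ for equal weights. A *flow* is an antisymmetric matrix $(f_{il})$. If $|f_{il}|\le\tau c_{il}$, then, with $0/0=0$,
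$$g_{ij}=\psi_{ij}\sum_l\psi_{lj}\frac{f_{il}}{c_{il}}\quad\text{is a $\tau$-correction, and}\quad\sum_jd_jg_{ij}=\sum_lf_{il}.\tag{1}$$

Three known results are used.

**(T1)** A probability matrix with integer row sums is the mean of a random imputation matrix that always has these row sums. This follows from the Birkhoff–von Neumann theorem; see Gandhi et al. (2006).

**(T2)** Let $p\ge3$ be odd and let a multigraph be $(3p-3)$-edge-connected. For any integers $z_i$ on the vertices whose sum is divisible by $p$, the edges can be oriented so that outdegree minus indegree is congruent to $z_i$ modulo $p$ at every vertex $i$. This is due to Lovász et al. (2013), who sharpened Thomassen (2012). It is restated as Theorem 6 of Esperet et al. (2018).

**(T3)** A connected capacitated graph with at most $n$ vertices has a family $\mathcal L$ of vertex sets, each vertex lying in at most $D=C\log n$ of them, with the following property. If $s$ sums to zero and $|s(A)|\le\eta\,c(A)$ for all $A\in\mathcal L$, then $s_i=\sum_lf_{il}$ for a flow with $|f_{il}|\le C\eta\,c_{il}\log^3n$. This is the single-commodity case of the tree decomposition of Räcke (2002); see also Harrelson, Hildrum and Rao (2003).

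### 4.3 Selection of the donors

**Algorithm 1** (partial redraw with parameter $0<\delta\le1$)

- *Provisional selection.* Draw an imputation matrix $\phi^0$.
- *Correction.* Choose a $\delta$-correction $g$, possibly random, such that the probability matrix
$$\psi^*=(1-\delta)\phi^0+\delta\psi+g$$
has mean $\psi$.
- *Final selection.* Draw $\phi$ with probabilities $\psi^*$ by the balanced procedure of Lemma 2 in the Appendix.

The final selection is a version of the cube method of Deville and Tillé (2004). The choices of $\phi^0$, $\delta$ and $g$ are given in the proofs. They never depend on $y$. Since the probabilities $\psi$ are respected exactly, so are any edit rules coded by zeros in $\psi$.

## 5 Properties of the imputed total estimator

### 5.1 Widely shared donors

Let the weights be equal. The following assumptions involve a number $\Lambda>0$.

**(A1)** $\psi_{ij}\le\mu_i/\Lambda$ for all $i,j$.

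**(A2)** $V(A)\ge\min\{\Lambda,\ \mu(A)/2,\ \mu(S_r\setminus A)/2\}$ for all $A\subset S_r$.

**(A3)** The matrix $\mathbf M=\sum_{i,j}\psi_{ij}(\mathbf x_i-\bar{\mathbf x}_j)(\mathbf x_i-\bar{\mathbf x}_j)^\top$ is invertible, and
$$(\mathbf x_i-\bar{\mathbf x}_j)^\top\mathbf M^{-1}(\mathbf x_i-\bar{\mathbf x}_j)\le\frac1{q\Lambda}\quad\text{whenever }\psi_{ij}>0.$$

Assumption (A1) says that each donor is shared by many nonrespondents, and (A2) that no group of donors is nearly isolated. Assumption (A3) bounds the leverages and is void if $q=0$. None of them requires the $\mu_i$ to be large.

Define the residuals and their local averages by
$$\mathbf b=\mathbf M^{-1}\sum_{i,j}\psi_{ij}(\mathbf x_i-\bar{\mathbf x}_j)y_i,\qquad e_i=y_i-\mathbf b^\top\mathbf x_i,\qquad\tilde e_i=\frac1{\mu_i}\sum_j\psi_{ij}\bar e_j .$$
Jensen's inequality gives
$$\sum_i\mu_i(y_i-\tilde y_i)^2\le V(y)\tag{2}$$
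for every variable. Since $\mathbf b$ minimizes $V(y-\beta^\top\mathbf x)$ over $\beta$, it follows that
$$V^{app}(y):=\sum_iv(\mu_i)(e_i-\tilde e_i)^2\le\rho_0V(e)\le\rho_0V(y).\tag{3}$$

The main result is the following.

**Property 2.** *Suppose that the weights are equal and that (A1) and (A2) hold. Let*
$$\omega=\sqrt{\frac{\log n}{\Lambda}}+\frac{\log^4n}{\Lambda}.$$

1. *The finite population correction satisfies $\rho_0\le\rho(\psi)\le\rho_0+C\omega$.*
2. *If (A3) also holds, there is a balanced design such that, for every $y$,*
$$\left|\mathrm{Var}_I(\widehat Y_I)-V^{app}(y)\right|\le C\omega\,V(y).\tag{4}$$

When $\omega$ is small, the only obstacle to a uniform reduction is therefore that each donor must be used a whole number of times. For instance, if all $\mu_i$ equal $3/7$, which corresponds to a response rate of 70%, the best factor is close to $4/7$.

**Remark 1.** The gains from balancing and from limiting reuse combine. Let $R$ be the largest range of $\mathbf b^\top\mathbf x$ over the possible donors of one nonrespondent. Applying (4) to $e$, and the definition of balance to $\mathbf b^\top\mathbf x$, gives
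$$\mathrm{Var}_I(\widehat Y_I)^{1/2}\le\{(\rho_0+C\omega)V(e)\}^{1/2}+2qR .$$
This bound includes the rounding problem and involves no model for $y$.

### 5.2 Frequently used donors

Now let $\psi$ be arbitrary, and let $\lambda$ be the minimum of $V(A)$ over the nonempty proper subsets $A$ of $S_r$.

**Property 3.** *Suppose $\lambda>0$.*

1. *With equal weights, $\rho(\psi)\le9/\lambda$. Moreover, a balanced design satisfies $\mathrm{Var}_I(\widehat Y_I)\le18V(y)/\lambda$ for every $y$.*
2. *With arbitrary weights, a balanced design satisfies, for every $y$,*
$$\mathrm{Var}_I(\widehat Y_I)\le C\,\frac{d_{\max}^2\log^4n}{\lambda}\,V(y),\qquad d_{\max}=\max_{j\in S_m}d_j .$$

With equal weights, if $A$ attains $\lambda$, Properties 1 and 3 give $v\{\mu(A)\}\le\lambda\rho(\psi)\le9$. The correction is thus determined up to a constant unless $\mu(A)$ is nearly an integer. Example 1 with $\mu$ a half-integer shows that 9 cannot be replaced by less than $1/4$.

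To compare with effective resistances, let the donor pairs form a very long path with each edge repeated $m$ times, closed into a cycle by one further edge. That edge has resistance close to 1, whereas Property 3 gives $\rho(\psi)\le36/m$.

**Remark 2.** Part of any gain for equal weights carries over to unequal weights. Take a design with factor $\rho_1\le1$ for unit weights. Independently for each $j$, keep the donor with probability $d_{\min}/d_j$, and otherwise draw again from column $j$ of $\psi$. The weighted covariance between two distinct nonrespondents is then $d_{\min}^2$ times the original covariance. Hence
$$1-\rho(\psi)\ge(d_{\min}/d_{\max})^2(1-\rho_1).$$

### 5.3 Asymptotic properties under b$k$NNI

Let $n\to\infty$, with equal weights and fixed $q\ge1$. Let $r_i$ be the response indicator.

**(A4)** The pairs $(\mathbf x_i,r_i)$ are independent draws from a fixed distribution with $0<\Pr(r_i=1)<1$. Given either value of $r_i$, the vector $\mathbf x_i$ lies in $[0,1]^q$ and has a continuous, positive density on this closed cube.

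**(A5)** Neighbors are defined by the Mahalanobis distance of a fixed positive definite matrix.

**(A6)** $k/\log^4n\to\infty$ and $k/n\to0$.

**Proposition.** *Under (A4) to (A6) and equal weights, there is a constant $c>0$ such that the following holds with probability tending to 1. The matrix $\psi^{[bk]}$ exists, and both $\psi^{[k]}$ and $\psi^{[bk]}$ satisfy (A1) to (A3) with $\Lambda=ck$, as well as $\rho_0\le1-c$. Consequently, for either matrix, $\rho(\psi)=\rho_0+o(1)$, and a balanced design attains the factor $\rho_0+o(1)$.*

The proofs of Property 2, Property 3 and the Proposition are collected in the Appendix.

## 6 Conclusion

The correction of Kalton and Kish does not require imputation classes. With equal weights, it extends with its optimal constant to hot-decks whose donors are widely shared and well connected, and it can be combined with balance. When donors are heavily used, one binary variable governs the reduction that can be guaranteed for all variables.

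These are existence results, and running time and performance in small samples have not been studied. The optimal constant for unequal weights remains open. It is also not known whether the logarithms in Property 2 and in the second part of Property 3 can be removed.

## Appendix

### Lemmas on the flight phase

Lemma 1 is a form of a result of Bansal and Garg (2017); see Theorem 2.5 of Bansal (2019). Its use in Lemmas 2 and 3 follows the latter paper, and the rule for dropping constraints is that of Beck and Fiala (1981).

**Lemma 1.** *If $W\subset\mathbb R^m$ is a subspace of dimension at least $m/\beta>0$, there is a nonzero positive semidefinite matrix $U$ with range in $W$ such that $U\preceq\beta\,\mathrm{diag}(U)$.*

*Proof.* Suppose not. Apply the minimax theorem to $\mathrm{tr}[Z\{U-\beta\,\mathrm{diag}(U)\}]$, where $Z$ and $U$ are positive semidefinite with trace 1 and $U$ has range in $W$. This gives $Z\succeq0$ with $w^\top Zw>\beta w^\top\mathrm{diag}(Z)w$ for all unit $w\in W$. After adding a small multiple of the identity, the diagonal of $Z$ is positive. The correlation matrix of $Z$ then has at least $m/\beta$ eigenvalues larger than $\beta$, which contradicts its trace being $m$. ∎

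Write $U=\sum_{r=1}^mw_rw_r^\top$ with $w_r\in W$. A *$\beta$-step* is a move $\pm tw_r$, with $r$ and the sign uniformly distributed. The number $t$ is the largest for which all $2m$ moves respect the bounds imposed on the moving quantities. The step is centered, and its covariance matrix is at most $\beta$ times its own diagonal. It reaches a new bound with probability at least $1/(2m)$. Below, a quantity that reaches a bound is not moved again, so the sequences of steps end almost surely.

**Lemma 2.** *Every probability matrix $P$ admits a balanced design with $\mathrm{Var}\,T_\phi(y)\le2V_P(y)$ for every $y$.*

*Proof.* Start from $P$. While $m>2q$ columns are not integer, choose two fractional entries in each of them, and let $u_j$ be the mass moved from one entry to the other. Preserving the total of $\mathbf x$ imposes $q$ linear constraints on $u\in\mathbb R^m$. A 2-step is therefore available, with bounds 0 and 1 on the entries. When at most $2q$ noninteger columns remain, draw their donors independently. This design is balanced.

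The matrices form a bounded martingale. At each move, including the last, the changes $\Delta_j$ in the column means of $y$ satisfy
$$\mathrm E\Big(\sum_jd_j\Delta_j\Big)^2\le2\sum_jd_j^2\,\mathrm E\Delta_j^2 .$$
Summing over the moves proves the bound. ∎

**Lemma 3.** *Let $P$ be a probability matrix with row sums $\mu'$. Let $B$ be a matrix whose columns are indexed by $S_r$ and have $\ell_1$ norm at most 3. There is a random imputation matrix with mean $P$ and row sums $\mu'+\xi$ such that*
$$\|B\xi\|_\infty\le12,\qquad\mathrm{Cov}(\xi)\preceq4\,\mathrm{diag}\{v(\mu_i')\}.$$

*Proof.* Start from $P$, keeping the entries in $[0,1]$ and the $i$th row sum in $[\lfloor\mu_i'\rfloor,\lceil\mu_i'\rceil]$. Call a respondent active if its current row sum is not an integer, and suppose that $m>0$ respondents are active.

The fractional entries are the edges of a bipartite graph. In each connected component they sum to an integer, because the column sums are integers. No component therefore contains exactly one active respondent, and at most $m/2$ components contain any.

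Call a row of $B$ large if its restriction to the active respondents has $\ell_1$ norm above 12. There are fewer than $m/4$ large rows. Let $W$ be the space of vectors on the active respondents that sum to zero in each component and are orthogonal to the large rows. Then $\dim W\ge m/4$.

Extend $u\in W$ by zero. Solving along a spanning tree of each component gives a matrix $H(u)$, linear in $u$ and supported on the fractional entries, with row sums $u$ and column sums 0. Make a 4-step $u$ in $W$, moving the current matrix by $H(u)$. Repeat until no respondent is active, and then apply (T1).

The mean $P$ is preserved. A row of $B$ incurs no error while it is large. Afterwards each active row sum changes by at most 1, so the final error is at most 12. Summing the covariances of the steps gives $\mathrm{Cov}(\xi)\preceq4\,\mathrm{diag}\{\mathrm{Var}(\xi_i)\}$. Finally, $\mathrm{Var}(\xi_i)=v(\mu_i')$, because the $i$th row sum ends at $\lfloor\mu'_i\rfloor$ or $\lceil\mu'_i\rceil$. ∎

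**Lemma 4.** *If $\mathrm E\phi^0=\psi$ and $\mathrm Eg=0$, Algorithm 1 defines a design with*
$$0\le\mathrm{Var}_I(\widehat Y_I)-\mathrm{Var}\,T_{\psi^*}(y)\le8\delta V(y).$$
*The design is balanced if $T_{\psi^*}(\mathbf x)$ is constant.*

*Proof.* Let $i(j)$ be the provisional donor of $j$. For $i\ne i(j)$ we have $\psi^*_{ij}\le2\delta\psi_{ij}$. Hence
$$V_{\psi^*}(y)\le2\delta\sum_jd_j^2\sum_i\psi_{ij}(y_i-y_{i(j)})^2 ,$$
and the right side has mean $4\delta V(y)$. Apply Lemma 2 conditionally on $\psi^*$ and use the law of total variance. ∎

### Proof of Property 2

Part 1 follows from Property 1, from (3), and from part 2 with $q=0$. It remains to prove part 2. If $\omega$ exceeds a fixed small constant, Lemma 2 and (3) give (4). We may therefore suppose that $\Lambda\ge1$ and that the numbers $\varepsilon$, $p$ and $\delta$ below are at most $1/2$.

Summing (A1) over $j$ shows that $\Lambda\le n$. After a linear change of auxiliary variables, $\mathbf M$ is the identity. Then (A3) reads
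$$\|\mathbf x_i-\bar{\mathbf x}_j\|\le(q\Lambda)^{-1/2}\quad\text{if }\psi_{ij}>0.\tag{5}$$
The same bound holds for convex combinations of these vectors, such as $\mathbf x_i-\tilde{\mathbf x}_i$. If $q=0$, all terms involving $\mathbf x$ are omitted.

*Step 1: making the row sums nearly integer.* Let $\varepsilon=4(\log n/\Lambda)^{1/2}$. Draw independent $K_i\in\{\lfloor\mu_i\rfloor,\lceil\mu_i\rceil\}$ with means $\mu_i$. Their variances are $v(\mu_i)\le\mu_i$. Consider the following linear forms in $z\in\mathbb R^{S_r}$, of which there are at most $n^2$:
$$\eta_j(z)=\sum_l\frac{\psi_{lj}}{\mu_l}z_l\quad(j\in S_m),\qquad(\mathbf x_i-\bar{\mathbf x}_j)^\top\sum_lz_l(\mathbf x_l-\tilde{\mathbf x}_l)\quad(\psi_{ij}>0).$$
Each has coefficients at most $1/\Lambda$ in absolute value, and variance at most $1/\Lambda$ at $z=K-\mu$. For the first kind this follows from (A1). For the second it follows from (5), (2) and $V(w^\top\mathbf x)=\|w\|^2$.

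Start from $z=0$ and set $z_l=K_l-\mu_l$ for one respondent after another. Stop as soon as a form exceeds $\varepsilon$ in absolute value, leaving the remaining coordinates at zero. By the maximal form of Bernstein's inequality, the probability of stopping is at most
$$2n^2\exp(-\Lambda\varepsilon^2/3)\le1/n\le\varepsilon .$$
At the end, all forms are at most $\varepsilon+1/\Lambda\le2\varepsilon$ in absolute value. The $z_i$ are martingale differences. They are therefore centered and uncorrelated, and
$$(1-\varepsilon)v(\mu_i)\le\mathrm Ez_i^2\le v(\mu_i).\tag{6}$$

With $\alpha=1-2\varepsilon$, define
$$P_{ij}=\psi_{ij}\left[1+\alpha\{z_i/\mu_i-\eta_j(z)\}\right].$$
The columns sum to 1. The entries are nonnegative, because $z_i\ge-\mu_i$ and $\alpha(1+2\varepsilon)\le1$. Moreover, $\mathrm EP=\psi$ and
$$T_P(y)-T_\psi(y)=\alpha\sum_iz_i(y_i-\tilde y_i)=:Z_1(y).\tag{7}$$
The row sums $\mu'$ of $P$ satisfy
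$$|\mu_i'-K_i|\le|\mu_i+z_i-K_i|+2\varepsilon|z_i|+2\varepsilon\mu_i .$$
The first term vanishes unless the process stopped before $i$, an event independent of $K_i$. Also $\mathrm E|K_i-\mu_i|\le2\mu_i$, and $v(t)$ is at most the distance from $t$ to the integers. It follows that
$$\mathrm E\,v(\mu_i')\le8\varepsilon\mu_i.\tag{8}$$

*Step 2: a sparse smoothing matrix.* Let $p=24\log n/\Lambda$. Independently of Step 1, draw a Bernoulli sample $J\subset S_m$ of rate $p$, conditioned on
$$p\mu_i/2\le\sum_{j\in J}\psi_{ij}\le2p\mu_i\quad\text{for all }i.\tag{9}$$
By (A1) and Chernoff's inequalities, an unconditioned sample violates (9) with probability at most $n(e^{-p\Lambda/8}+e^{-p\Lambda/3})\le1/2$. Hence $\Pr(j\in J)\le2p$. Put
$$\chi_{ij}=\frac{\psi_{ij}\mathbf 1_{j\in J}}{\sum_{j'\in J}\psi_{ij'}}.$$
The rows of $\chi$ sum to 1, and
$$\mathrm E\chi_{ij}\le4\psi_{ij}/\mu_i.\tag{10}$$

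*Step 3: provisional donors.* For $\xi\in\mathbb R^{S_r}$, define
$$w_j=\sum_i\chi_{ij}\xi_i,\qquad s_l=\sum_{j\in J}\psi_{lj}w_j,\qquad Z_2(y)=\sum_i\xi_i\sum_j\chi_{ij}(y_i-\bar y_j).$$
Note that $Z_2(y)=\sum_i(\xi_i-s_i)y_i$.

The graph of Section 4.2 is connected by (A2), so (T3) provides $\mathcal L$ and $D$. Let the rows of $B$ be three groups of linear forms in $\xi$: the $w_j$ for $j\in J$, the $s(A)/D$ for $A\in\mathcal L$, and the $q$ coordinates of $\sqrt\Lambda\,Z_2(\mathbf x)$. Each group contributes at most 1 to the $\ell_1$ norm of any column. For the second group this uses $\sum_{A\in\mathcal L}\psi_j(A)\le D$, and for the third it uses (5).

Conditionally on Steps 1 and 2, draw $\phi^0$ by Lemma 3, with row sums $\mu'+\xi$. Then $\mathrm E\phi^0=\psi$, the vector $\xi$ is conditionally centered, and
$$|w_j|\le12,\qquad|s(A)|\le12D\quad(A\in\mathcal L),\qquad\|Z_2(\mathbf x)\|\le12\sqrt{q/\Lambda}.\tag{11}$$

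*Step 4: correction.* The vector $s$ sums to $\sum_i\xi_i=0$. By (9) and (11), $|s_l|\le24p\mu_l$. Therefore, for $A\in\mathcal L$, assumption (A2) gives
$$|s(A)|\le\min\{12D,\ 24p\mu(A),\ 24p\mu(S_r\setminus A)\}\le\frac{C\log n}{\Lambda}V(A).$$
By (T3) and (1), $s$ is the vector of row sums of a $\tau$-correction $g^0$, where $\tau=C\log^4n/\Lambda$. Since $\mathrm Es=0$, the centered $2\tau$-correction $g^1=g^0-\mathrm Eg^0$ also has row sums $s$.

Let $Z=Z_1+Z_2$ and
$$g^2_{ij}=\psi_{ij}(\mathbf x_i-\bar{\mathbf x}_j)^\top Z(\mathbf x).$$
By Step 1, (5) and (11), this is a centered $(2\varepsilon+12/\Lambda)$-correction. Its total is $T_{g^2}(y)=\mathbf b^\top Z(\mathbf x)$.

Apply Algorithm 1 with
$$\delta=2\tau+2\varepsilon+12/\Lambda\le C\omega,\qquad g=-(1-\delta)(g^1+g^2).$$
By (7), $T_{\phi^0}(y)-T_\psi(y)=Z_1(y)+\sum_i\xi_iy_i$. Consequently,
$$T_{\psi^*}(y)-T_\psi(y)=(1-\delta)\{Z(y)-\mathbf b^\top Z(\mathbf x)\}=(1-\delta)Z(e).\tag{12}$$
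If $y$ is an auxiliary variable, then $e=0$. The design is thus balanced by Lemma 4.

*Step 5: variance.* The terms $Z_1(e)$ and $Z_2(e)$ are uncorrelated, because $\xi$ is conditionally centered. By (6),
$$\alpha^2(1-\varepsilon)V^{app}(y)\le\mathrm{Var}\,Z_1(e)\le V^{app}(y).$$
Lemma 3, Jensen's inequality, the independence of Steps 1 and 2, (8) and (10) give
$$\mathrm{Var}\,Z_2(e)\le4\sum_{i,j}\mathrm E\{v(\mu_i')\}\,\mathrm E(\chi_{ij})\,(e_i-\bar e_j)^2\le128\,\varepsilon V(e).$$
Together with (12), (3) and Lemma 4, these bounds prove (4). ∎

### Proof of Property 3

*Part 1.* If $\lambda\le9$, independent selection and Lemma 2 suffice. Suppose $\lambda>9$ and let $\tau=3/\lambda$.

We first find a $\tau$-correction that makes all row sums integer. As in Esperet et al. (2018), (T2) is applied to a graph with repeated edges. For odd $p\ge3$, join distinct respondents $i$ and $l$ by $\lceil p\tau c_{il}\rceil$ edges. Every cut contains at least $p\tau\lambda=3p$ edges. Choose integers $z_i$ with $|z_i+p\mu_i|\le1$ and $\sum_iz_i=-pn_m$, and orient the edges by (T2).

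Let $pf^{(p)}_{il}$ be the number of edges directed from $i$ to $l$, minus the number directed from $l$ to $i$. Then $|f^{(p)}_{il}|\le\tau c_{il}+1/p$, and $\mu_i+\sum_lf^{(p)}_{il}$ is within $1/p$ of an integer. A limit point as $p\to\infty$ is a flow with $|f_{il}|\le\tau c_{il}$ and $\mu_i+\sum_lf_{il}\in\mathbb Z$. By (1), there is a $\tau$-correction $g^0$ such that the probability matrix $P=\psi+g^0$ has integer row sums.

Draw $\phi^0$ with mean $P$ by (T1), and set
$$\psi^*=\frac{\phi^0+\tau\psi-g^0}{1+\tau}.$$
This is a probability matrix with mean $\psi$. Its row sums are not random, so $T_{\psi^*}(y)=T_\psi(y)$ for every $y$. The law of total variance, applied to each column, gives
$$\mathrm EV_{\psi^*}(y)=V(y)-\frac{V_P(y)}{(1+\tau)^2}.$$
Since $P\ge(1-\tau)\psi$ and a variance is a minimum over centers, $V_P(y)\ge(1-\tau)V(y)$. Hence
$$\mathrm EV_{\psi^*}(y)\le\frac{3\tau+\tau^2}{(1+\tau)^2}V(y)\le\frac9\lambda V(y).$$
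Independent selection with probabilities $\psi^*$ proves the first claim. Selection by Lemma 2 proves the second.

*Part 2.* Rescale the weights so that $d_{\max}=1$. Then $c(A)\ge V(A)\ge\lambda$ for every nonempty proper subset $A$. Take $\mathcal L$ and $D$ from (T3).

Start from $\psi$, and suppose that $F>0$ entries are fractional. Require the sums of the noninteger columns to be preserved, which gives at most $F/2$ constraints. Also preserve the weighted total of the indicator of each $A\in\mathcal L$ whose rows contain more than $2D$ fractional entries. There are fewer than $F/2$ such sets. A nonzero direction on the fractional entries therefore remains. Move along it, in one sense or the other, until an entry reaches 0 or 1, with probabilities that make the move centered.

Repeating this yields $\phi^0$ with mean $\psi$. The vector $s_i=\sum_jd_j(\phi^0_{ij}-\psi_{ij})$ is centered and sums to zero. Once a set $A\in\mathcal L$ is released, at most $2D$ of its entries can change, so $|s(A)|\le2D$.

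By (T3) and (1), $s$ is the vector of weighted row sums of a $\tau$-correction $g^0$ with $\tau=C\log^4n/\lambda$. If $2\tau>1$, apply Lemma 2 directly to $\psi$. Otherwise, apply Algorithm 1 with $\delta=2\tau$ and $g=-(1-\delta)(g^0-\mathrm Eg^0)$. Then $T_{\psi^*}(y)=T_\psi(y)$ for every $y$, and Lemma 4 concludes. ∎

### Proof of the Proposition

Here $c$ and $C$ are positive constants that may depend on $q$, the distribution and the distance. Let $h=(k/n)^{1/q}$.

*Step 1: geometry.* For fixed $a>0$, cut the cube into congruent boxes with side between $ah$ and $2ah$. Since $k/\log n\to\infty$, Chernoff's inequalities show that, with probability tending to 1, every box contains between $ca^qk$ and $Ca^qk$ respondents. The same holds for nonrespondents, and these constants do not depend on $a$. We work on this event for three grids.

A large $a$ shows that the $k+1$ nearest respondents of every nonrespondent lie within distance $Ch$.

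Next take $a$ small. The box of a nonrespondent $j$ and the adjacent boxes lie in a ball around $\mathbf x_j$ that meets a number of boxes bounded independently of $a$. This ball holds fewer than $k$ respondents. Thus $\mathrm{knn}(j)$ includes all respondents of the box of $j$ and of the adjacent boxes. From now on, "box" refers to this grid.

Finally, split each box into $3^q$ congruent parts, each holding at least $ck$ respondents. In any direction, two opposite corner parts of a box are separated by at least $ch$.

Call a probability matrix *regular* if its entries lie between $c/k$ and $C/k$ for $i\in\mathrm{knn}(j)$ and vanish otherwise. For a regular matrix, the preceding facts give
$$\sum_i\psi_{ij}(\mathbf x_i-\bar{\mathbf x}_j)(\mathbf x_i-\bar{\mathbf x}_j)^\top\succeq ch^2\mathbf I\quad\text{for every }j.\tag{13}$$

*Step 2: regular matrices satisfy the assumptions.* Each respondent is a neighbor of all nonrespondents in its box, so $\mu_i\ge c$. This gives (A1) with $\Lambda=ck$. It also gives $\rho_0\le\max(1-c,1/4)$. By (13), the leverages in (A3) are at most $C/n_m\le C/k$.

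Now consider (A2). If $\psi_j(A)\le1/2$ for all $j$, then $V(A)\ge\mu(A)/2$. The case $\psi_j(A)\ge1/2$ for all $j$ is symmetric.

In the remaining case, let $a_G$ be the proportion of respondents of box $G$ that belong to $A$. Each neighborhood meets a bounded number of boxes. Hence, for a constant $0<c_0\le1/2$, some box has $a_G\ge c_0$ and some box has $a_G\le1-c_0$. Along a path of adjacent boxes from the first to the second, there are equal or adjacent boxes $G,G'$ with $a_G\ge c_0$ and $1-a_{G'}\ge c_0$. Each of the at least $ck$ nonrespondents of $G$ then has $\psi_j(A)\{1-\psi_j(A)\}\ge c$. Thus $V(A)\ge ck$.

*Step 3: $\psi^{[bk]}$ exists and is regular.* The matrix $\psi^{[k]}$ is regular. Consider the convex function
$$F(\gamma)=\frac1{n_m}\sum_j\log\sum_{i\in\mathrm{knn}(j)}\exp\{\gamma^\top(\mathbf x_i-\mathbf x_j)/h\}.$$
The equation $\nabla F(\gamma)=0$ is the calibration equation for the probabilities proportional to these exponentials. For $\|\gamma\|\le1$ those probabilities are regular, so (13) gives $\nabla^2F\succeq c\mathbf I$ on the unit ball.

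The gradient $\nabla F(0)$ is the average of the vectors $(\bar{\mathbf x}_j-\mathbf x_j)/h$, computed with $\psi^{[k]}$. Condition on the response indicators, on $\mathbf x_j$, and on the distance from $j$ to its $(k+1)$th nearest respondent. The $k$ neighbors, taken in random order, are then independent draws from the respondent density restricted to a ball centered at $\mathbf x_j$.

With probability tending to 1, this ball has radius at most $Ch$ and lies in the cube. The density varies on it by a factor $1+o(1)$, by uniform continuity. Hence $\bar{\mathbf x}_j-\mathbf x_j=o_p(h)$. The vectors $(\bar{\mathbf x}_j-\mathbf x_j)/h$ are exchangeable and are bounded on the event of Step 1, so $\nabla F(0)\to0$ in probability.

With probability tending to 1, $F$ therefore exceeds $F(0)$ on the unit sphere and has a critical point inside it. This critical point is unique, since $F$ is convex and strictly convex near that point. The corresponding matrix is $\psi^{[bk]}$, and it is regular. Finally, $\omega\to0$ by (A6), so Property 2 and (3) give the remaining claims. ∎
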